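# Preconditioning the Radii of Pointedness and Solidity: the Sharp Exponent for Semialgebraic Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a pointed and solid closed convex cone in an $n$-dimensional Hilbert space. Its radii of pointedness and solidity are its distances to the nonpointed and to the nonsolid cones. We ask how large both radii can be made by one linear change of variables. If $K$ is semialgebraic, both can be made at least $\frac12n^{-1/8}$. In every dimension there is a semialgebraic cone for which they cannot both exceed $2n^{-1/8}$. For arbitrary pointed and solid cones we obtain $\frac12n^{-1/4}$, against the bound $n^{-1/2}$ given by John's theorem, and the best exponent is left open. For semialgebraic cones with a self-concordant barrier of parameter $\nu$, the worst-case order is $\nu^{-1/4}$ up to a logarithmic factor.

## 1. Introduction

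Consider a real Hilbert space $H$ of finite dimension $n\ge2$. We write $\Xi(H)$ for the set of its nonzero closed convex cones, and measure distances in this set by the bounded Pompeiu-Hausdorff metric
$$\delta(K_1,K_2)=\sup_{\|z\|\le1}\big|\operatorname{dist}[z,K_1]-\operatorname{dist}[z,K_2]\big|.$$
A cone is *pointed* if it contains no line, *solid* if it has an interior point, and *proper* if it is both.

The *radius of pointedness* $\rho(K)$ is the distance from $K$ to the nonpointed cones. If $\theta_{\max}(K)$ is the largest angle between two unit vectors of $K$, then
$$\rho(K)=\cos\big(\theta_{\max}(K)/2\big).\tag{1}$$
Iusem and Seeger proved this in [9] for $\theta_{\max}(K)\le2\pi/3$, and later in [10] for all cones. Passing from $K$ to its dual cone $K^+$ is an isometry for $\delta$ (see [17]) that exchanges pointedness and solidity. So, for a proper cone, $\rho(K^+)$ is the *radius of solidity* of $K$, and
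$$\tau(K)=\min\{\rho(K),\rho(K^+)\}$$
is the distance from $K$ to the cones that are not proper.

A small value of $\tau(K)$ may only reflect a poor choice of coordinates. A very thin revolution cone, for instance, is a linear image of a self-dual one. The intrinsic quantity is
$$\tau_*(K)=\sup_{A\in GL(H)}\tau(AK).$$
It never exceeds $\sqrt2/2$, and it equals $\sqrt2/2$ for all self-dual cones and all proper polyhedral cones. One might therefore hope for a positive lower bound independent of the dimension. We show that there is none, and we find the worst value over semialgebraic cones within a factor of four.

Call a cone *tame* if it is definable in an o-minimal expansion of the real field [3]. Semialgebraic cones are tame. They include the semidefinite representable, hyperbolicity and copositive cones, and the cones of nonnegative polynomials. Exponential and power cones are tame as well [18]. The reader may replace "tame" and "definable" by "semialgebraic" throughout.

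**Theorem 1.** (a) *For every tame proper cone $K\subset H$ there is $A\in GL(H)$ such that*
$$\tau(AK)\ge\tfrac12\,n^{-1/8}.$$

(b) *There is a proper cone $K\subset H$, given by a linear matrix inequality, such that*
$$\rho(AK)\,\rho\big((AK)^+\big)\le4\,n^{-1/4}\qquad\text{for all }A\in GL(H).$$
*In particular, $\tau_*(K)\le2\,n^{-1/8}$.*

This is our main result. Without tameness we prove a weaker estimate.

**Theorem 2.** *For every proper cone $K\subset H$ there is $A\in GL(H)$ such that $\tau(AK)\ge\frac12n^{-1/4}$.*

The proof of Theorem 1 has three parts. A tame cone has linear images converging to a homogeneous cone. A homogeneous cone has a good inner product, which can be read off the Perron vector of a graph. Finally, certain layered graphs produce homogeneous cones that are badly placed for every inner product.

## 2. Link to conic programming

Condition-based complexity bounds for conic problems involve the widths of the underlying cones and of their duals; see [4] and [9, Section 2]. Width is usually measured by the Frobenius index $\operatorname{Fr}(K)$, the largest radius of a ball in $K$ with center of norm one. Related condition numbers of a cone are studied by Henrion and Seeger [7]. Since $K^+$ lies in a revolution cone of half-angle $\arccos\operatorname{Fr}(K)$, one has $\operatorname{Fr}(K)\le\rho(K^+)$.

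John's theorem [12] places a base of $K$ between concentric balls of radii $(n-1)^{-1/2}$ and $(n-1)^{1/2}$. In that position $\operatorname{Fr}(K)$ and $\operatorname{Fr}(K^+)$ are at least $n^{-1/2}$, so
$$\tau_*(K)\ge n^{-1/2}.$$
Likewise, the Dikin ellipsoids of a logarithmically homogeneous self-concordant barrier of parameter $\nu$, and of its conjugate, give $\tau_*(K)\ge\nu^{-1/2}$. We know of no better general bounds in the literature, even for semialgebraic cones.

For the Frobenius index these bounds are optimal. Suppose that $K$ is generated by a basis $(g_i)$ with dual basis $(h_i)$. If $e$ and $f$ are the centers of the balls defining $\operatorname{Fr}(K)$ and $\operatorname{Fr}(K^+)$, then
$$1\ge\langle e,f\rangle=\sum_i\langle h_i,e\rangle\langle g_i,f\rangle\ge n\operatorname{Fr}(K)\operatorname{Fr}(K^+).$$
Theorems 1 and 2 thus show that the radius of pointedness responds to preconditioning much better than the Frobenius index. For tame cones, the same happens in terms of the barrier parameter.

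**Theorem 3.** (a) *If a tame proper cone $K$ has a self-concordant barrier of parameter $\nu$, then $\tau_*(K)\ge(1+2\sqrt\nu)^{-1/2}$.*

(b) *For infinitely many integers $\nu$, some semialgebraic proper cone $K$ has such a barrier and satisfies $\tau_*(K)\le2\,(\nu^{-1}\log_2\nu)^{1/4}$.*

## 3. An equivalent expression for $\tau(K)$

Write $x\le y$ when $y-x\in K$, and use the same symbol for the order that $K^+$ induces on dual vectors. For a proper cone, put
$$\alpha(K)=\sup\{\|x\|:\ \pm x\le y,\ \|y\|\le1\},\qquad\beta(K)=\alpha(K^+).$$
The number $\alpha(K)$ is a normality constant. Relations between such constants and the maximal angle are developed in [11]. We need the following one.

**Lemma 1.** *For a proper cone $K$, one has $\rho(K)\le1/\alpha(K)$ and*
$$\tau(K)=\big(1+\max\{\alpha(K),\beta(K)\}^2\big)^{-1/2}.\tag{2}$$
*Moreover, $\tau(K)\le\sqrt2/2$, with equality exactly when $K=K^+$.*

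*Proof.* Let $y\ne0$, and suppose that $a=y+x$ and $b=y-x$ belong to $K$. Then
$$\frac{\|x\|^2}{\|y\|^2}=\frac{1-c}{1+c},\qquad c=\frac{2\langle a,b\rangle}{\|a\|^2+\|b\|^2}.$$
The least possible value of $c$ is $\min\{0,\cos\theta_{\max}(K)\}$. Hence $\alpha(K)=\max\{1,\tan(\theta_{\max}(K)/2)\}$. By (1), we get $\rho(K)\le1/\alpha(K)$ and
$$\min\{\rho(K),\sqrt2/2\}=(1+\alpha(K)^2)^{-1/2}.$$
The maximal angles of $K$ and $K^+$ are both at most $\pi/2$ exactly when $K\subset K^+\subset K$. In that case both equal $\pi/2$, as one sees from a boundary vector and an inner normal at it. The remaining assertions follow. □

Replacing $K$ by $AK$ amounts to keeping $K$ and using the norm $x\mapsto\|Ax\|$. We shall therefore view $\tau_*(K)$ as a supremum over Euclidean norms. In this view $K^+$ is the cone of linear functionals nonnegative on $K$, and it carries the dual norm.

## 4. Reduction to homogeneous cones

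Put $G=GL(H)$, and let $\mathcal P$ be the space of proper cones with the metric $\delta$. A cone $C\in\mathcal P$ is *homogeneous* if $\operatorname{Aut}(C)=\{g\in G:gC=C\}$ is transitive on $\operatorname{int}C$. It is a *degeneration* of $K$ if it lies in the closure of the orbit $GK$ in $\mathcal P$. Since $\tau$ is continuous,
$$\tau_*(K)\ge\tau_*(C)\quad\text{for every degeneration $C$ of $K$.}\tag{3}$$

Rescaling convex domains in this way goes back to Benzécri. The argument below imitates the usual construction of closed orbits of algebraic groups. Besides cell decomposition, dimension theory and Hardt triviality for definable sets [3], it uses three known theorems.

**(F1)** (Benzécri [2]; see [14, Theorem 9.1] for the equivalent projective form.) The action of $G$ on $\{(C,x):C\in\mathcal P,\ x\in\operatorname{int}C\}$ is proper and cocompact.

**(F2)** (See [13].) A Hausdorff limit of members of a bounded definable family of compact sets is definable.

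**(F3)** (Abels [1].) Let a Lie group $Q$ with finitely many components act smoothly and properly on a manifold $X$, and let $Q_c$ be a maximal compact subgroup. Then $X$ is equivariantly diffeomorphic to $Q\times_{Q_c}S$ for a $Q_c$-invariant submanifold $S$ without boundary. Moreover, $X$ is diffeomorphic to $\mathbb R^k\times S$ for some $k$.

**Lemma 2.** *The orbit $GC$ of a tame proper cone is locally compact for $\delta$.*

*Proof.* Fix a dense sequence $(z_i)$ in $H$. The functions $f_i(g)=\operatorname{dist}[z_i,gC]$ are continuous and definable on $G$, and together they determine the cone $gC$. The dimension of the image of $(f_1,\dots,f_N)$ is nondecreasing in $N$ and at most $n^2$. Fix $N$ for which it takes its largest value $d$, and put $F=(f_1,\dots,f_N)$.

Decompose $F(G)$ into cells over which $F$ is trivial. Take a $d$-dimensional cell and remove from it the closures of the other cells. Only a set of smaller dimension is removed. We thus find a definable set $U$, open in $F(G)$ and homeomorphic to an open $d$-ball, and a homeomorphism
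$$h:U\times Z\to F^{-1}(U),\qquad F(h(u,\zeta))=u.$$
The definable set $Z$ has finitely many connected components $Z_1,\dots,Z_m$.

Fix $i$. By the maximality of $d$, the points $u\in U$ for which $f_i$ takes infinitely many values on $F^{-1}(u)$ form a set of dimension less than $d$. So, for a dense set of $u$, the function $f_i(h(u,\cdot))$ is constant on each $Z_k$. By continuity this holds for all $u\in U$.

Consequently, the cone $h(u,\zeta)C$ depends only on $u$ and on the component containing $\zeta$. Choose $\zeta_k\in Z_k$ and a compact set $W\subset U$ with nonempty interior in $U$. Then
$$\{gC:F(g)\in W\}=\bigcup_{k=1}^m\{h(u,\zeta_k)C:u\in W\}.$$
The right-hand side is compact. The left-hand side has nonempty interior in $GC$, because $F(g)$ is a continuous function of the cone $gC$. Since $G$ is transitive on $GC$, the lemma follows. □

**Proposition 1.** *Every tame proper cone has a homogeneous degeneration.*

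*Proof.* By (F1), some compact subset of $\mathcal P$ meets every orbit. Zorn's lemma then shows that the orbit closure of the given cone contains a minimal nonempty closed invariant set $\mathcal M$. Take $C\in\mathcal M$. Applying (F2) to intersections with the unit ball, we see that $C$ is tame.

The orbit $GC$ is dense in $\mathcal M$ and locally compact, hence open in $\mathcal M$. Its complement in $\mathcal M$ is closed and invariant, hence empty. So $GC$ is closed in $\mathcal P$. Also, by the open mapping theorem for transitive actions on locally compact spaces, the map $g\mapsto gC$ is open onto $GC$.

Let $(x_k)$ be any sequence in $\operatorname{int}C$. By (F1), after passing to a subsequence, there are $g_k\in G$ with $(g_kC,g_kx_k)\to(C',x')$ and $x'\in\operatorname{int}C'$. As the orbit is closed, we may assume that $C'=C$. Openness gives $h_k\to\mathrm{Id}$ with $h_kC=g_kC$. Then $h_k^{-1}g_k\in\operatorname{Aut}(C)$ and $h_k^{-1}g_kx_k\to x'$. This shows that $Q=\operatorname{Aut}(C)$ acts cocompactly on $X=\operatorname{int}C$.

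The action is proper by (F1), and the closed definable group $Q$ has finitely many components. Take $S$ as in (F3). It is compact because $S/Q_c\cong X/Q$ is compact, and contractible because $X$ is convex. A compact contractible manifold without boundary is a point. Hence $Q$ is transitive on $X$. □

## 5. Two estimates for homogeneous cones

We use Ishi's matrix form [8] of Vinberg's theory [16]; see also [5, Section 3.2]. Take positive integers $n_1,\dots,n_r$ and, for $k<l$, linear spaces $V_{lk}$ of real $n_l\times n_k$ matrices satisfying

- **(V1)** $V_{lk}V_{kj}\subset V_{lj}$ for $j<k<l$;
- **(V2)** $V_{lj}V_{kj}^t\subset V_{lk}$ for $j<k<l$;
- **(V3)** $AA^t$ is a multiple of the identity for every $A\in V_{lk}$.

Let $\mathcal Z$ be the space of symmetric block matrices $X$ with scalar diagonal blocks $X_{kk}=x_k\mathrm{Id}$ and with $X_{lk}\in V_{lk}$ for $l>k$. Let $\mathcal T$ be the algebra of lower triangular block matrices with $T_{kk}=t_k(T)\mathrm{Id}$ and $T_{lk}\in V_{lk}$. The elements with all $t_k(T)>0$ form a group $\mathcal T^+$.

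**(F4)** The positive semidefinite matrices in $\mathcal Z$ form a homogeneous cone $K$ of rank $r$. The maps $X\mapsto TXT^t$, $T\in\mathcal T^+$, preserve $\mathcal Z$ and act transitively on $\operatorname{int}K$. Their adjoints act transitively on $\operatorname{int}K^+$. Every homogeneous cone is linearly isomorphic to one of this form.

In this section $K$ is such a cone and $n=\dim\mathcal Z$. Since $\mathcal T^+$ is open in $\mathcal T$, we have $TXT^t\in\mathcal Z$ for all $T\in\mathcal T$ and $X\in\mathcal Z$. We denote by $E_k$ the projector onto the $k$-th block, and by $|\cdot|$ the operator norm. By (V3), on $V_{lk}$ this norm comes from the inner product $(A|B)=\operatorname{tr}(AB^t)/n_l$.

Define a symmetric $r\times r$ matrix $\Gamma$ as follows. Its diagonal entries are $1$. For $l>k$, the entry $\Gamma_{lk}$ is $1$ if $V_{lk}\ne\{0\}$ and $0$ otherwise. The largest eigenvalue $\lambda$ of $\Gamma$ satisfies $\lambda^2\le\sum_{k,l}\Gamma_{kl}$, whence
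$$\lambda\le\min\{r,\sqrt{2n}\}.\tag{4}$$

The first estimate chooses weights in the manner of Schur's test.

**Proposition 2.** *For some Euclidean norm on $\mathcal Z$, both $\alpha(K)^2$ and $\beta(K)^2$ are at most $2\sqrt\lambda$. Hence $\tau_*(K)\ge(1+2\sqrt\lambda)^{-1/2}$.*

*Proof.* Taking a Perron vector on each connected component of $\Gamma$, we obtain a positive vector $a$ with $\Gamma a\le\lambda a$ componentwise. Put $w_{lk}=w_{kl}=\sqrt{a_l/a_k}$ for $l\ge k$. For all $j,k$,
$$\sum_l\Gamma_{lj}\Gamma_{lk}\frac{a_l}{\sqrt{a_ja_k}}\le\lambda\frac{\min\{a_j,a_k\}}{\sqrt{a_ja_k}}=\lambda\min\{w_{jk},w_{jk}^{-1}\}.\tag{5}$$
Identify $\mathcal Z$ with its dual through $\langle S,X\rangle=\sum_ks_kx_k+2\sum_{l>k}(S_{lk}|X_{lk})$. The Euclidean norms
$$\|X\|^2=\sum_{k,l}w_{kl}|X_{kl}|^2,\qquad\|S\|_*^2=\sum_{k,l}w_{kl}^{-1}|S_{kl}|^2$$
are then dual to each other.

We shall use the following fact twice. If two symmetric bilinear forms satisfy $|b(\xi,\xi)|\le b'(\xi,\xi)$ for all $\xi$, then polarization and scaling give
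$$b(\xi,\eta)^2\le b'(\xi,\xi)\,b'(\eta,\eta).\tag{6}$$

*Step 1: the cone $K$.* Let $\pm X\le Y$. Fix $l$, and put
$$P_l=\sum_{k\le l}w_{lk}|X_{lk}|^2,\qquad Q_l=\Big(\sum_{j,k\le l}\Gamma_{lj}\Gamma_{lk}w_{lj}w_{lk}|Y_{jk}|^2\Big)^{1/2}.$$
Take a unit vector $u\in\mathbb R^{n_l}$. Let $\xi$ have $u$ as its $l$-th block and zeros elsewhere. Let $\eta$ have blocks $w_{lk}X_{lk}^tu$ for $k\le l$ and zeros elsewhere. Then $\xi^tY\xi=y_l$, and (V3) gives $\xi^tX\eta=P_l$. By the Cauchy-Schwarz inequality,
$$\eta^tY\eta\le\sum_{j,k\le l}w_{lj}w_{lk}|X_{lj}||X_{lk}||Y_{jk}|\le P_lQ_l.$$
So (6) yields $P_l\le y_lQ_l$. By (5), $\sum_lQ_l^2\le\lambda\|Y\|^2$. Therefore
$$\|X\|^2\le2\sum_lP_l\le2\Big(\sum_ly_l^2\Big)^{1/2}\sqrt\lambda\,\|Y\|\le2\sqrt\lambda\,\|Y\|^2.$$

*Step 2: the cone $K^+$.* Let $S\pm Z\in K^+$. Fix $k$, and put
$$P'_k=\sum_{l\ge k}w_{lk}^{-1}|Z_{lk}|^2,\qquad Q'_k=\Big(\sum_{j,l\ge k}\Gamma_{jk}\Gamma_{lk}w_{jk}^{-1}w_{lk}^{-1}|S_{jl}|^2\Big)^{1/2}.$$
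Since $TT^t\in K$ for $T\in\mathcal T$, inequality (6) applies to the forms on $\mathcal T$ given by $b(T,T)=\langle Z,TT^t\rangle$ and $b'(T,T)=\langle S,TT^t\rangle$. Take $\xi=E_k$, and let $\eta$ have the blocks $\eta_{lk}=w_{lk}^{-1}Z_{lk}$, $l\ge k$, and zeros elsewhere. Then $b(\xi,\eta)=P'_k$, $b'(\xi,\xi)=s_k$, and
$$b'(\eta,\eta)\le\sum_{j,l\ge k}|S_{jl}||\eta_{jk}||\eta_{lk}|\le P'_kQ'_k.$$
Hence $P'_k\le s_kQ'_k$. For $j,l\ge k$ we have $w_{jk}^{-1}w_{lk}^{-1}=a_k/\sqrt{a_ja_l}$, so (5) gives $\sum_k(Q'_k)^2\le\lambda\|S\|_*^2$. Summing as in Step 1, we obtain $\|Z\|_*^2\le2\sqrt\lambda\,\|S\|_*^2$. The last assertion follows from (2). □

The second estimate must hold for every Euclidean norm, including those that ignore the block structure. We use averaging over signs, as in the classical computation of the distance from $\ell_p^n$ to $\ell_2^n$. The vectors to be averaged are selected by a minimax argument.

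A nonempty set $I\subset\{1,\dots,r\}$ is a *layer* if $V_{lk}=\{0\}$ for all $k<l$ in $I$. For layers $I$ and $J$, write $I\to J$ if $i<j$ and $V_{ji}\ne\{0\}$ for all $i\in I$ and $j\in J$.

**Proposition 3.** *Suppose that $I_0\to I_1\to\dots\to I_{L+1}$ are layers of sizes $1,p,\dots,p,1$. Then, for every Euclidean norm on $\mathcal Z$,*
$$\alpha(K)\,\beta(K)\ge\tfrac12\,p^{L/(2L+2)}.$$

*Proof.* Fix a Euclidean norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and abbreviate the two constants to $\alpha,\beta$. Put
$$\Sigma=\{s\in K^+:\|s\|_*\le1\},\qquad N(X)=\max_{s\in\Sigma}s(X).$$
The function $N$ is sublinear. Identify $K^+$ for a moment with a subset of $\mathcal Z$ through the given inner product. By Moreau's decomposition, the projection $X'$ of $X$ onto $K^+$ satisfies $X\le X'$ and $\|X'\|=N(X)$. Hence
$$\pm U\le X\quad\Longrightarrow\quad\|U\|\le\alpha N(X).\tag{7}$$

*Step 1: optimal columns and rows.* A *normalized $k$-th column* is a matrix $C\in\mathcal TE_k$ with $t_k(C)=1$. For a nonempty index set $I$, define
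$$m_I=\min N\Big(\sum_{i\in I}C_iC_i^t\Big),$$
where each $C_i$ is a normalized $i$-th column. The minimum is attained and positive, because $N$ dominates a positive multiple of the trace.

For rows $R,R'\in E_k\mathcal T$, define a linear functional on $\mathcal Z$ by
$$[R,R'](X)=\operatorname{tr}(RXR'^t)/n_k.$$
This expression is symmetric and bilinear in $(R,R')$, and $[R,R]\in K^+$. We claim that there are $s_I\in\Sigma$ and $R_i\in E_i\mathcal T$, $i\in I$, such that
$$\sum_{i\in I}[R_i,R_i]\le s_I,\qquad t_i(R_i)\ge0,\qquad\sum_{i\in I}t_i(R_i)^2=m_I.\tag{8}$$

Indeed, $s(\sum_iC_iC_i^t)$ is convex in $(C_i)$ and linear in $s$, and $\Sigma$ is compact and convex. The minimax theorem provides $s_I\in\Sigma$ such that $s_I(\sum_iC_iC_i^t)\ge m_I$ for all normalized columns. The functional $\sigma(X)=\sum_kx_k$ is interior to $K^+$. By (F4), for each $\varepsilon>0$ there is $T_\varepsilon\in\mathcal T^+$ with
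$$(s_I+\varepsilon\sigma)(X)=\sigma(T_\varepsilon XT_\varepsilon^t)\qquad\text{for all }X\in\mathcal Z.$$
Using the normalized columns $C_i=t_i(T_\varepsilon)T_\varepsilon^{-1}E_i$, we get $\sum_{i\in I}t_i(T_\varepsilon)^2\ge m_I$. Taking $X=\mathrm{Id}$ shows that $T_\varepsilon$ stays bounded as $\varepsilon\to0$. A cluster point $T$ satisfies
$$s_I=\sum_{k=1}^r[E_kT,E_kT],\qquad\sum_{i\in I}t_i(T)^2\ge m_I.$$
Thus (8) holds with $R_i=\kappa E_iT$ for a suitable $\kappa\in\,]0,1]$.

Let $D=\sum_kd_kE_k$ with all $d_k>0$. The map $X\mapsto DXD$ is an automorphism of $K$. Replacing the norm by $\|DXD\|$ therefore preserves $\alpha$ and $\beta$, and it multiplies $m_{\{k\}}$ by $d_k^2$. So we may assume that $m_{\{k\}}=1$ for all $k$.

*Step 2: two consecutive layers.* We prove that
$$I\to J\quad\Longrightarrow\quad4\alpha^2\beta^2\ge|J|\,m_I/m_J.\tag{9}$$
Make the following choices.

- For each $i\in I$, let $C_i$ attain $m_{\{i\}}=1$. Let $(C_j)_{j\in J}$ attain $m_J$.
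- Let $(R_i)_{i\in I}$ satisfy (8) for $I$, and put $\gamma_i=t_i(R_i)$. For each $j\in J$, let $R_j$ satisfy (8) for $\{j\}$, so that $t_j(R_j)=1$.
- For $i\in I$ and $j\in J$, let $A_{ji}\in\mathcal T$ have a single nonzero block, in position $(j,i)$ and of norm one.

By (V3), $A_{ji}A_{ji}^t=E_j$. Since $J$ is a layer, (V2) gives $A_{ji}A_{j'i}^t=0$ for distinct $j,j'\in J$. Define
$$U_{ij}=C_jA_{ji}C_i^t+C_iA_{ji}^tC_j^t\in\mathcal Z,\qquad\varphi_{ij}=2[R_j,A_{ji}R_i].$$
Triangularity gives $R_jC_j=E_j$, $R_iC_i=\gamma_iE_i$ and $R_iC_j=0$. It follows that
$$\varphi_{ij}(U_{ij})=2\gamma_i.\tag{10}$$

Fix $i$ and signs $\epsilon_j$, and put $B=\sum_j\epsilon_jC_jA_{ji}$. Then $BB^t=\sum_jC_jC_j^t$, and
$$\pm\sum_j\epsilon_jU_{ij}=\pm(BC_i^t+C_iB^t)\le m_J^{1/2}C_iC_i^t+m_J^{-1/2}BB^t.$$
By (7), the left-hand side has norm at most $2\alpha m_J^{1/2}$. Since the norm is Euclidean, averaging its square over the signs yields
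$$\sum_{j\in J}\|U_{ij}\|^2\le4\alpha^2m_J.\tag{11}$$

Now fix $j$ and signs $\epsilon_i$, and put $B'=\sum_i\epsilon_iA_{ji}R_i$. For $X\in\mathcal Z$ and $T=\sum_{i\in I}R_i$, the matrix $R_iXR_{i'}^t$ is the $(i,i')$ block of $TXT^t\in\mathcal Z$. It vanishes for $i\ne i'$ because $I$ is a layer, and it equals $[R_i,R_i](X)E_i$ for $i=i'$. Hence $[B',B']=\sum_i[R_i,R_i]$, and
$$\pm\sum_i\epsilon_i\varphi_{ij}=\pm2[R_j,B']\le[R_j,R_j]+[B',B']\le s_{\{j\}}+s_I.$$
The last functional has norm at most $2$. Averaging again, we get
$$\sum_{i\in I}\|\varphi_{ij}\|_*^2\le4\beta^2.\tag{12}$$
Recall that $\sum_i\gamma_i^2=m_I$. From (10)–(12) and the Cauchy-Schwarz inequality,
$$2|J|m_I=\sum_{i,j}\gamma_i\varphi_{ij}(U_{ij})\le(4\alpha^2m_Jm_I)^{1/2}(4\beta^2|J|)^{1/2},$$
which is (9).

*Step 3: the whole chain.* Multiply (9) over the $L+1$ pairs of consecutive layers. The intermediate numbers $m_{I_1},\dots,m_{I_L}$ cancel, and $m_{I_0}=m_{I_{L+1}}=1$. What remains is $(4\alpha^2\beta^2)^{L+1}\ge p^L$. □

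We still need cones to which Proposition 3 applies.

**Lemma 3.** *Consider a directed graph on $\{1,\dots,r\}$ whose arcs go from smaller to larger vertices. There are spaces $V_{lk}$ satisfying* (V1)–(V3) *such that $\dim V_{lk}$ is the number of directed paths from $k$ to $l$.*

*Proof.* Let $\Omega_k$ be the set of paths starting at $k$, including the trivial one, and put $n_k=|\Omega_k|$. Write $PQ$ for the path $P$ followed by $Q$. For a path $P$ from $k$ to $l>k$, let $A_P$ be the $\Omega_l\times\Omega_k$ matrix with ones in the positions $(Q,PQ)$ and zeros elsewhere. Let $V_{lk}$ be the span of these matrices.

For consecutive paths one has $A_{P'}A_P=A_{PP'}$, which gives (V1). Suppose that $P$ goes from $j$ to $l$ and $P'$ from $j$ to $k$, with $j<k<l$. Then $A_PA_{P'}^t$ equals $A_{P''}$ if $P=P'P''$, and vanishes if $P$ does not begin with $P'$. This gives (V2). Finally, if $P$ and $P'$ have the same endpoints, then $A_PA_{P'}^t$ is the identity when $P=P'$ and zero otherwise. This gives (V3) and the linear independence of the $A_P$. □

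Let $K_{L,p}$ be the cone obtained from the graph with successive levels of sizes $1,p,\dots,p,1$, where $p$ occurs $L$ times, and with all arcs from each level to the next. It has rank $Lp+2$, and the levels satisfy the hypothesis of Proposition 3. By Lemma 1, every linear image $K$ of $K_{L,p}$ satisfies
$$\rho(K)\,\rho(K^+)\le2\,p^{-L/(2L+2)}.\tag{13}$$
This remains true if isolated vertices are added to the graph. Each of them raises the dimension by one.

## 6. The main results: proofs and consequences

*Proof of Theorem 1.* (a) Let $C$ be a homogeneous degeneration of $K$, given by Proposition 1. From (3), (4) and Proposition 2,
$$\tau_*(K)\ge\tau_*(C)\ge\big(1+2(2n)^{1/4}\big)^{-1/2}>\tfrac12n^{-1/8}.$$
The last inequality is strict, so the required $A$ exists.

(b) For $n\le5$ the bound exceeds $1$, and the orthant will do. For $n\ge6$, put $p=\lfloor(n-2)/4\rfloor$, so that $4p+2\le n\le4p+5\le9p$. The graph of $K_{1,p}$ has $p+2$ vertices, $2p$ arcs and $p$ paths of length two. Thus $K_{1,p}$ has dimension $4p+2$. Add $n-4p-2$ isolated vertices. The bound in (13) is then $2p^{-1/4}\le2\sqrt3\,n^{-1/4}\le4n^{-1/4}$. □

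*Proof of Theorem 2.* We combine John's theorem with a fixed point argument. Take $e\in\operatorname{int}K$ and $f\in\operatorname{int}K^+$ with $\langle e,f\rangle=1$. Choose coordinates $x=(x_0,x')\in\mathbb R\times\mathbb R^d$, $d=n-1$, in which $e=(1,0)$ and $f$ is the functional $x\mapsto x_0$. Use the dual coordinates for functionals. A positive definite $d\times d$ matrix $M$ defines a Euclidean norm and its dual by
$$\|x\|_M^2=x_0^2+\langle x',Mx'\rangle,\qquad\|z\|_{M,*}^2=z_0^2+\langle z',M^{-1}z'\rangle.$$

Let $\mathcal F(M)$ be the set of components $x'$ of those $x$ for which $\pm x\le y$ for some $y$ with $\|y\|_M\le1$. Define $\mathcal G(M)$ in the same way from $K^+$ and $\|\cdot\|_{M,*}$. Both sets are symmetric convex bodies. Using $e$ and $f$ as upper bounds, we see that they contain a ball about the origin whose radius $\varepsilon>0$ does not depend on $M$.

If $y\pm x\in K$ and $s\pm z\in K^+$, then
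$$|x_0|\le y_0,\qquad|z_0|\le s_0,\qquad|\langle x,z\rangle|\le\langle y,s\rangle.\tag{14}$$
The last inequality comes from expanding $\langle y+x,s\pm z\rangle+\langle y-x,s\mp z\rangle\ge0$. Therefore $|\langle x',z'\rangle|\le2$ on $\mathcal F(M)\times\mathcal G(M)$.

Put $c=2\sqrt d$. Let $\Phi(M)$ be the set of positive definite matrices $W$ such that
$$\langle x',Wx'\rangle\le c\,\|y\|_M^2,\qquad\langle z',W^{-1}z'\rangle\le c\,\|s\|_{M,*}^2\tag{15}$$
whenever $y\pm x\in K$ and $s\pm z\in K^+$. This set is convex, since $\langle z',W^{-1}z'\rangle$ is convex in $W$.

It is also nonempty. John's theorem gives an ellipsoid $\mathcal E=\{x':\langle x',W_0x'\rangle\le1\}$ with $\mathcal F(M)\subset\mathcal E\subset\sqrt d\,\mathcal F(M)$. For $z'\in\mathcal G(M)$,
$$\langle z',W_0^{-1}z'\rangle=\max_{x'\in\mathcal E}\langle x',z'\rangle^2\le4d=c^2.$$
Hence $cW_0\in\Phi(M)$.

All values of $\Phi$ lie in the compact convex set of symmetric matrices with spectrum in $[\varepsilon^2/c,\ c/\varepsilon^2]$. On this set $\Phi$ has a closed graph, because each inequality in (15) is a closed condition on $(M,W)$. Kakutani's theorem yields $M\in\Phi(M)$. For the corresponding norm, (14) and (15) show that $\alpha(K)^2$ and $\beta(K)^2$ are at most $1+c$. By (2),
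$$\tau(K)\ge\big(2+2\sqrt{n-1}\big)^{-1/2}\ge\tfrac12n^{-1/4}.\qquad\square$$

*Proof of Theorem 3.* (a) We use the following case of [15, Theorem 4.3.1]. Suppose that $x$ is an interior point of a proper cone, that $p_1,\dots,p_r$ belong to the cone, and that no $x-p_i$ is an interior point. If $x-a\sum_ip_i$ belongs to the cone for some $a>0$, then every self-concordant barrier for the cone has parameter at least $ra$.

Let $A_kK\to C$, with $C$ homogeneous of rank $r$ and written as in (F4). Take $x=\mathrm{Id}$, $p_i=E_i+\varepsilon\mathrm{Id}$ and $0<a<(1+r\varepsilon)^{-1}$. The points $x$, $p_i$ and $x-a\sum_ip_i$ are interior to $C$, while $x-p_i\notin C$. By convergence and convexity, the same holds for $A_kK$ when $k$ is large. Since $A_kK$ has a barrier of parameter $\nu$, we get $\nu\ge ra$. Letting $\varepsilon\to0$ and $a\to1$ gives $r\le\nu$. The conclusion follows from (3), (4) and Proposition 2.

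(b) Take $K=K_{L,p}$ with $p=2^L$ and $L\ge1$. A homogeneous cone has a self-concordant barrier whose parameter is its rank [6], which is here $\nu=Lp+2$. Since $p^{1/(2L+2)}\le\sqrt2$, inequality (13) gives $\tau_*(K)^4\le8/p$. Finally, $\nu\le2Lp$ and $L\le\log_2\nu$, so $8/p\le16\,\nu^{-1}\log_2\nu$. □

The reduction to homogeneous cones also shows in which dimension the obstruction first appears among tame cones.

**Corollary 1.** *If $n\le4$, every tame proper cone satisfies $\tau_*(K)=\sqrt2/2$. This fails for $n=5$.*

*Proof.* Homogeneous cones of dimension at most four are self-dual for a suitable inner product, whereas Vinberg's five-dimensional homogeneous cone is self-dual for none [16]. The first assertion follows from Proposition 1, (3) and Lemma 1.

Let $K$ be Vinberg's cone, and suppose that $\tau(A_kK)\to\sqrt2/2$. By compactness of $\Xi(H)$ and Lemma 1, we may assume that $A_kK$ converges to a self-dual cone $C$. Fix $u\in\operatorname{int}K$ and $x\in\operatorname{int}C$. Composing $A_k$ with an automorphism of $K$, we arrange that $A_ku=x$ for large $k$. By the properness in (F1), a subsequence of $(A_k)$ converges in $G$. So $C$ is a linear image of $K$, a contradiction. □

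*Remark.* Polyhedral cones do not see the obstruction in any dimension. Let $v+P$ be a base of a proper polyhedral cone, where $P$ is a polytope with vertex $0$ in a hyperplane not containing $v$. Dilating this hyperplane while fixing $v$ produces the degeneration $\mathbb R_+v+\operatorname{cone}(P)$. By induction the orthant is a degeneration, so $\tau_*=\sqrt2/2$. This rescaling at a vertex is classical [2].

## 7. By way of conclusion

For semialgebraic cones, and more generally for tame ones, the question raised in the introduction is answered up to a constant:
$$\tfrac12\,n^{-1/8}\ \le\ \inf_K\tau_*(K)\ \le\ 2\,n^{-1/8}.$$
The cones that establish the upper bound are simple. Expanding $TT^t$ shows that $K_{1,p}$ consists of the points $(t,u,y,b,c,z)\in\mathbb R^2\times(\mathbb R^p)^4$ for which one can write $u=u_1+\dots+u_p$ with
$$\begin{bmatrix}t&b_i&z_i\\ b_i&y_i&c_i\\ z_i&c_i&u_i\end{bmatrix}\succeq0,\qquad i=1,\dots,p.$$

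Two questions remain open. First, over all proper cones we only know that the infimum lies between $\frac12n^{-1/4}$ and $2n^{-1/8}$. Approximation alone cannot remove the tameness assumption: polyhedral cones are dense and all have $\tau_*=\sqrt2/2$, so lower bounds on $\tau_*$ do not pass to limits. Second, the inner product of Proposition 2 is explicit, but Proposition 1 is an existence statement. We do not know how efficiently the map $A$ of Theorem 1 can be computed.
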